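# Conditioning the Normal Law on a Polyhedron: Simulation and Estimation at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** To simulate a normal vector conditional on linear inequalities of probability $\ell$, naive rejection needs $1/\ell$ unconditional draws, while the guarantees for Markov chains are polynomial in the dimension. We show that neither cost is intrinsic. For every covariance matrix and every polyhedron, we obtain an exact draw, and an unbiased estimate of $\ell$ with bounded relative error, from a number of matrix–vector products that is polynomial in $\ln(1/\ell)$ and in the logarithm of the problem size. For simulation in total variation we determine the optimal number of products: up to logarithmic factors, it is $\ln(1/\ell)$. The results rest on a sharp relative-error form of Nazarov's inequality. As applications, we simulate fractional Brownian motion below a barrier and the planar free field above a wall, exactly and in nearly linear time.

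## 1 Introduction

The accept-reject method of von Neumann (1951) simulates a conditioned random vector by drawing until the condition holds. The number of draws does not depend on the dimension, but it is the reciprocal of a probability that may be astronomically small.

This article asks whether the first feature can be kept without the second for the truncated normal density
$$f(z)=\frac1\ell\,\phi(z)\,\mathbb I\{z\in K\},\qquad K=\{z\in\mathbb R^d:Az\le u\},\qquad A\in\mathbb R^{m\times d}.\tag{1}$$
Here $\phi$ is the density of the standard normal measure $\gamma$, and $\ell=\gamma(K)>0$. The rank of $A$ is arbitrary, so two-sided bounds are included. Densities of this form occur in probit models, censored spatial data and simultaneous inference (Genz and Bretz, 2009). An unconditional draw of $AZ$, with $Z\sim\gamma$, costs one matrix–vector product, which is therefore the natural unit of work.

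The standard tools are the estimator of Genz (1992) and the minimax tilting of Botev (2017). The latter gives exact draws, and bounded or vanishing relative error in tail regimes of fixed dimension. Botev notes that these properties are lost as $d$ grows. He also reports accurate estimates at $d=10^4$ in an example where $\ell$ decays slowly with $d$. This suggests that the difficulty of (1) is governed by $\ell$ rather than by $d$.

We know of no earlier result that confirms this. The step counts proved for Markov chains on convex sets are polynomial in the dimension or in the number of constraints (Cousins and Vempala, 2018; Kook and Vempala, 2026; Gu et al., 2026). Subset simulation (Au and Beck, 2001) aims at a cost polynomial in $\ln(1/\ell)$, but this depends on the mixing of its Markov chains. Dimension-free bounds are known when the indicator in (1) is replaced by a weight with Lipschitz logarithm (Gopi et al., 2022; Vence-Nogueira, 2026). They are also known for exceedance events, which are complements of sets like $K$ (Adler et al., 2012).

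Write $k_0=\ln(e/\ell)$. Up to logarithmic factors, we prove the following for every $A$ and $u$.

* An exact draw from $f$ takes $k_0^4$ products (Theorem 4.1).
* An unbiased estimate of $\ell$ with relative error $\varepsilon$ takes $k_0^6/\varepsilon^2$ products (Theorem 4.2).
* If only products are counted, $k_0$ of them suffice for simulation in total variation, and that many are necessary in the worst case (Theorem 4.3).

The first two algorithms need no feasible point, no condition number and no knowledge of $\ell$. Their remaining work is nearly linear in $m+d$, times a polynomial in $k_0$.

The main idea is that a polyhedron responds to dilation as if its dimension were $k_0\ln m$. Its walls can therefore be softened, by an amount that does not depend on $d$, without adding much mass. Its thin directions are found by selecting $O(k_0)$ of the constraints. The outcome is a smooth envelope with acceptance probability at least $1/5$, from which we can simulate exactly.

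## 2 Background on Accept-Reject Simulation

### 2.1 Envelopes

An envelope is an integrable function $\bar f\ge\phi\,\mathbb I_K$. A draw $X$ from the density proportional to $\bar f$ is accepted with probability $\phi(X)\mathbb I_K(X)/\bar f(X)$. Accepted draws have law $f$, and the acceptance rate is $\ell/\int\bar f$.

Minimax tilting finds the best envelope among sequentially truncated and shifted normal densities. For $n$ independent copies of a fixed problem its saddle-point program separates, so the acceptance rate and $\ell$ are both $n$-th powers. Unless the rate for one copy equals one, the number of proposals is then a positive power of $1/\ell$.

### 2.2 Cost Model and Notation

The input consists of $u$, the lengths $\|a_i\|>0$ of the rows of $A$, and a routine that returns $Av$ or $A^\top v$ for a given $v$. Each call is one *product*. Real arithmetic, comparisons, rounding, elementary functions, and scalar uniform or normal variates count as one *operation* each.

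We put $N=m+d$, $\Lambda=\ln(2m)$ and $s_i(z)=u_i-a_i^\top z$. The symbol $\tilde O$ hides a universal constant and a fixed power of $\ln(Nk/\varepsilon)$, where $k$ (or $k_0$) and $\varepsilon$ are the parameters of the statement. If there is no accuracy parameter, $\varepsilon=1$. All proofs are in the appendix.

## 3 The Logit Envelope

### 3.1 The Effective Dimension of a Polyhedron

For $c\in K$ and $t>0$, let $K_t=c+t(K-c)$.

**Theorem 3.1 (Effective Dimension).** For every $c\in K$ and $t\ge1$,
$$\gamma(K_t)\le\ell\,e^{D(t-1)},\qquad D=320\,\Lambda k_0+20\|c\|^2 .$$

For Lebesgue measure the corresponding rate is $d$. The inequality of Nazarov (2003) and its refinements (see Chernozhukov et al., 2026) control the *absolute* mass of a boundary layer, and so give a relative rate proportional to $1/\ell$. Theorem 3.1 replaces this factor by $\ln(e/\ell)$. We follow Nazarov in using the nearest-point map, but apply it to faces of every codimension.

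The order $\Lambda k_0$ cannot be improved. Take $A=I_m$ with $m$ large, $c=0$, and all $u_i$ equal to the solution $b$ of $m(1-\Phi(b))=k$, where $1\le k\le\sqrt m$. Then $k_0\asymp k$, and the derivative of $\ln\gamma(K_t)$ at $t=1$ is $mb\phi(b)/\Phi(b)\asymp k\ln m$.

### 3.2 Selection of Constraints

The Kullback–Leibler divergence of $\mathsf N(c,\Sigma)$ from $\gamma$ is
$$F(c,\Sigma)=\tfrac12\big(\|c\|^2+\operatorname{tr}\Sigma-d-\ln\det\Sigma\big).$$
Call $(c,\Sigma)$ *admissible* for a set $J$ of constraints if $s_i(c)\ge(a_i^\top\Sigma a_i)^{1/2}$ for all $i\in J$. Let $F_J$ be the infimum of $F$ over admissible pairs.

Let $P$ be the orthogonal projection onto $\mathcal V=\operatorname{span}\{a_i:i\in J\}$. The pair $(Pc,\,P\Sigma P+I-P)$ is admissible whenever $(c,\Sigma)$ is. Its value of $F$ is the divergence between the marginals on $\mathcal V$, and so is no larger. We only compute pairs of this reduced form.

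**Algorithm 3.1 (Constraint Selection).** *Require:* a number $k\ge1$.

1. Set $J=\emptyset$, $c=0$, $\Sigma=I$.
2. If $s_i(c)\ge\frac12(a_i^\top\Sigma a_i)^{1/2}$ for all $i\le m$, return $(c,\Sigma,P)$. Otherwise add an offending $i$ to $J$.
3. Run a convex solver which, whenever $F_J\le k$, finds an admissible pair with $F\le F_J+10^{-3}$.
4. If the solver returned an admissible pair with $F\le k$, call it $(c,\Sigma)$ and go to Step 2. Otherwise report failure.

This is a Gaussian version of the method of inscribed ellipsoids (Tarasov et al., 1988).

**Lemma 3.1 (Few Constraints Suffice).** Algorithm 3.1 is deterministic and uses $O(k)$ products and $O(Nk^3)+k^{O(1)}$ operations. It does not fail if $k\ge k_0$. Whenever it does not fail, $\dim\mathcal V\le1000k$, $\|c\|^2\le2k$, and, with $\Theta=8000$,
$$(Pz-c)^\top\Sigma^{-1}(Pz-c)\le\Theta^2k\,(k+\|Pz\|^2)\qquad\text{for all }z\in K.\tag{2}$$

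### 3.3 Construction of the Envelope

Given the output of Algorithm 3.1, put $\beta=1600k\Lambda^2$ and
$$q(z)=\frac1{\Theta k}\Big(k+\|Pz\|^2-\frac{(Pz-c)^\top\Sigma^{-1}(Pz-c)}{\Theta^2k}\Big),\qquad w(z)=\Big(1+\frac1m\sum_{i=1}^me^{-\beta s_i(z)/s_i(c)}\Big)^{-1}.$$
The function $w$ is the logit smoother of McFadden (1989). The quadratic $q$ contracts the thin directions of $K$.

**Theorem 3.2 (Logit Envelope).** The function $\bar f=2\phi\,e^qw$ is an envelope. If $k\ge k_0$, then
$$\int\bar f\le5\ell\qquad\text{and}\qquad\int2\phi w\le5\ell .$$
The affine change of variables that turns $\phi e^q$ into a multiple of $\phi$ turns $\bar f$ into a multiple of the density
$$\nu(y)\propto\phi(y)e^{-U(y)},\qquad U(y)=\ln\Big(1+\sum_{i=1}^me^{b_i^\top y+\alpha_i}\Big),\qquad\|b_i\|\le G,\tag{3}$$
with $G=\sqrt{2\Theta^3}\,\beta k=O(k^2\Lambda^2)$.

Let $B$ be the matrix with rows $b_i^\top$. The change of variables is the identity on $\mathcal V^\perp$, so multiplication by $B$ or $B^\top$ costs one product and $O(Nk)$ operations.

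### 3.4 Exact Simulation from the Envelope

Put $\tau=1/(2G)$. Let $\Psi(y,v)$ be the position at time $\tau$ of the Hamiltonian flow
$$\ddot y=-y-\nabla U(y),\tag{4}$$
started at $y$ with velocity $v$. For iid standard normal vectors $g_0,\zeta_1,\zeta_2,\dots$, define
$$g_j=g_{j-1}\cos\tau+\zeta_j\sin\tau,\qquad\xi_j=g_{j-1}\sin\tau-\zeta_j\cos\tau,\qquad\Psi_j=\Psi(\cdot,\xi_j),$$
$$Y=\lim_{n\to\infty}\Psi_1\circ\cdots\circ\Psi_n(g_n).\tag{5}$$
We show that this limit exists and has law $\nu$. Although we can only approximate it, that is enough for an exact draw.

**Algorithm 3.2 (Simulation from $\nu$).**

1. Draw a uniformly shifted grid of cubes with side $h=1/(Gd)$.
2. For $i=1,2,\dots$, approximate one and the same $Y$ to within $2^{-i}h/d$, until the cube containing $Y$ is determined.
3. Return a fresh draw from $\nu$ restricted to that cube, obtained by rejection from the uniform law.

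The algorithm combines dominated coupling from the past (Propp and Wilson, 1996; Kendall and Møller, 2000) with a random grid, as in the multishift coupler of Wilson (2000).

**Lemma 3.2 (Exact Proposal).** For every density of the form (3) with $G\ge1$, Algorithm 3.2 returns an exact draw. Up to a fixed power of $\ln(NG)$, it uses on average $O(G^2)$ multiplications by $B$ or $B^\top$ and $O(NG^2)$ operations.

## 4 Theoretical Properties of the Logit Envelope

The envelope is valid for every $k$ at which Algorithm 3.1 does not fail. An underestimate of $k_0$ can lower the acceptance rate, but it cannot cause bias. We may therefore search over $k$.

**Algorithm 4.1 (Simulation from $f$).** For $j=0,1,2,\dots$, run Algorithm 3.1 with $k=2^j$. Unless it fails, make up to $j+1$ independent accept-reject trials with $\bar f$. Return the first accepted point.

**Theorem 4.1 (Exact Simulation).** For all $A$ and $u$ with $\ell>0$, the output of Algorithm 4.1 has law $f$. Its expected cost is $\tilde O(k_0^4)$ products and $\tilde O(Nk_0^5)+k_0^{O(1)}$ operations.

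The same sampler gives an estimator whose relative error is bounded uniformly over dimensions, covariances and bounds.

**Theorem 4.2 (Uniformly Bounded Relative Error).** For every $\varepsilon\in(0,1)$ there is an estimator $\hat\ell\ge0$ such that, for all $A$ and $u$ with $\ell>0$,
$$\mathbb E\hat\ell=\ell,\qquad\operatorname{Var}(\hat\ell)\le\varepsilon^2\ell^2 .$$
Its expected cost is $\tilde O(k_0^6/\varepsilon^2)$ products and $\tilde O(Nk_0^{O(1)}/\varepsilon^2)$ operations.

How many products are really needed? If a small error in total variation is allowed, the question can be settled up to logarithmic factors.

**Theorem 4.3 (Optimal Number of Products).** Suppose that only products are counted.

1. Given $k\ge k_0$ and $\varepsilon\in(0,1/2)$, one can simulate from a law within $\varepsilon$ of $f$ in total variation using $\tilde O(k)$ products.
2. There is a constant $c_0>0$ with the following property for all large $k$. If an algorithm has total variation error at most $1/10$ on all instances with $k_0\le k$ and $N\le k$, then on one of them it uses at least $c_0k/\ln k$ products on average.

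## 5 Examples and Applications

### 5.1 Structured Covariance Matrices

Suppose that a product takes $N^{1+o(1)}$ operations. This holds for sparse $A$, and for stationary fields with a nonnegative circulant embedding of size $O(N)$ (Dietrich and Newsam, 1997). For every rectangle of probability $\exp(-N^{o(1)})$, Theorems 4.1 and 4.2 then give an exact draw, and an estimate with fixed relative error, in time $N^{1+o(1)}$.

**Example I (Persistence).** Condition a fractional Brownian motion with Hurst index $H\in(0,1)$ to stay below $1$ at times $1,\dots,n$. By Molchan (1999), $\ell\ge n^{-(1-H)+o(1)}$, so $k_0=O(\ln n)$. The increments have a nonnegative circulant embedding (Dietrich and Newsam, 1997; Craigmile, 2003), and $\|a_i\|=i^H$. An exact conditioned path therefore costs $n(\ln n)^{O(1)}$ operations.

**Example II (Entropic Repulsion).** Take the discrete Gaussian free field on an $n\times n$ box with zero boundary values. Condition it to be nonnegative on the central disc of radius $n/4$. Bolthausen et al. (2001) show that $k_0\asymp\ln^2n$, so naive rejection takes superpolynomial time. Products and variances are given by fast sine and cosine transforms. An exact conditioned field therefore costs $n^2(\ln n)^{O(1)}$ operations, which is nearly the size of the output.

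### 5.2 Computational Limitations

These are complexity results. The constants are far too large for direct use, and we report no experiments. When $k_0$ is comparable to $d$, as for a probit posterior with many noisy observations, Theorem 4.1 does not improve on the running time of approximate Markov chain methods. In a fixed dimension and far into the tails, minimax tilting remains preferable. The algorithm of Theorem 4.3 evaluates integrals of dimension $O(k)$, and we make no claim about its running time.

## Concluding Remarks

Up to logarithmic factors, the number of products needed to impose linear restrictions on a normal vector is determined by $\ln(1/\ell)$. The dimension and the number of restrictions enter only through their logarithms, and the condition number does not enter at all. For simulation in total variation the optimal exponent of $\ln(1/\ell)$ is one. For exact simulation we have shown that it lies between one and four, and its value remains open.

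## A Appendix

We repeatedly use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. We also use the maximum entropy property of the normal law: a density with mean $c$ and covariance $\Sigma$ has divergence at least $F(c,\Sigma)$ from $\gamma$.

### A.1 Proof of Theorem 3.1

Put $\delta=1/(48\Lambda)$. Let $p(x)$ be the point of $K_{1-\delta}$ nearest to $x$, and let $n(x)=x-p(x)$. Let $\Pi_x$ be the orthogonal projection onto the span of the normals of those constraints of $K_{1-\delta}$ that are active at $p(x)$. Let $r(x)$ be its rank. Then $\Pi_xn(x)=n(x)$.

For $\lambda>0$ define $T_\lambda x=p(x)+\lambda n(x)$. Since $p(T_\lambda x)=p(x)$, this map is injective. On each of the finitely many sets where the active constraints are fixed, it is affine with Jacobian $\lambda^{r(x)}$. Let $X\sim f$ and $R=\mathbb E\,r(X)$. A change of variables and Jensen's inequality give
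$$\ln\frac{\gamma(T_\lambda K)}{\ell}\ge R\ln\lambda-\Delta_\lambda,\qquad\Delta_\lambda=\tfrac12\mathbb E\big(\|T_\lambda X\|^2-\|X\|^2\big).\tag{6}$$

If $x\in K$, then $x-\delta(x-c)\in K_{1-\delta}$. The nearest-point property gives $n^\top(n-\delta(x-c))\le0$, and hence $\|n(x)\|\le\delta(\|\Pi_xx\|+\|c\|)$. For $\lambda\in\{1/2,2\}$ it follows that
$$\tfrac12\big(\|T_\lambda x\|^2-\|x\|^2\big)\le\|\Pi_xx\|\,\|n\|+\tfrac12\|n\|^2\le3\delta\big(\|\Pi_xx\|^2+\|c\|^2\big).$$

At most $\binom mr$ projections $\Pi$ of rank $r$ occur, and each satisfies $\mathbb Ee^{\|\Pi Z\|^2/4}=2^{r/2}$. Therefore
$$\mathbb E\exp\big(\tfrac14\|\Pi_XX\|^2-\Lambda r(X)\big)\le\frac1\ell\sum_r\binom mr2^{r/2}(2m)^{-r}\le\frac e\ell .$$
By Jensen's inequality, $\mathbb E\|\Pi_XX\|^2\le4k_0+4\Lambda R$. Since $12\delta\le0.37$, both values of $\lambda$ satisfy
$$\Delta_\lambda\le0.37k_0+R/4+3\delta\|c\|^2.$$

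First take $\lambda=2$. The left side of (6) is at most $k_0$, which yields
$$R\le3.1k_0+7\delta\|c\|^2 .$$
Next take $\lambda=1/2$. By convexity $T_{1/2}K\subseteq K_{1-\delta/2}$, so
$$\ln\frac{\ell}{\gamma(K_{1-\delta/2})}\le\big(\ln2+\tfrac14\big)R+0.37k_0+3\delta\|c\|^2\le3.3k_0+10\delta\|c\|^2\le\frac{\delta D}2 .$$
The function $t\mapsto\ln\gamma(K_t)$ is concave by Prékopa's theorem. Its slope on $[1,\infty)$ is therefore at most $D$. $\Box$

### A.2 Proof of Lemma 3.1

**A bound on $F_J$.** Under $f$, each slack $s_i(X)$ is a nonnegative log-concave variable. Its standard deviation is therefore at most its mean (Barlow and Proschan, 1975). Thus the mean and covariance of $f$ are admissible for every $J$. The divergence of $f$ from $\gamma$ is $\ln(1/\ell)$, so $F_J\le k_0-1$.

**The solver.** Let $r=\dim\mathcal V$. On $\mathcal V$, the program is convex in $(c,S)$, where $S=\Sigma^{1/2}$. If $F_J\le k$, its minimizer has $\|c\|\le\sqrt{2k}$, and the eigenvalues of $S$ lie in $[e^{-k-1},1+\sqrt{2k}]$.

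Multiplying this $S$ by $1-10^{-4}/r$ raises $F$ by at most $2\cdot10^{-4}$. It leaves a margin of at least $10^{-4}e^{-k-1}\|a_i\|/r$ in constraint $i$. For $r=O(k)$, there is thus a ball of radius $e^{-O(k)}$ of admissible $10^{-3}$-optimal points, inside a known ball of radius $O(k)$. The ellipsoid method (Grötschel et al., 1988) then carries out Step 3 in $k^{O(1)}$ operations.

Every pair retained in Step 4 has $F_J\le F\le k$, and hence is $10^{-3}$-optimal. If $k\ge k_0$, failure cannot occur.

**Stability.** Let $(c,\Sigma)$ and $(c',\Sigma')$ be admissible for $J$, with values $F$ and $F'$, and put $\varrho=F+F'-2F_J$. Write $\Sigma=S^2$ and $\Sigma'=SM^2S$, with $S$ and $M$ positive definite. Put $\bar c=(c+c')/2$ and $x=(c'-c)/2$. We claim that
$$1+x^\top(SMS)^{-1}x\le e^\varrho,\qquad\frac{(1+\mu)^2}{4\mu}\le e^\varrho\quad\text{for each eigenvalue }\mu\text{ of }M.\tag{7}$$

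For $i\in J$,
$$s_i(\bar c)^2-(a_i^\top x)^2=s_i(c)s_i(c')\ge\|Sa_i\|\,\|MSa_i\|\ge a_i^\top SMSa_i .$$
Hence $(\bar c,\,SMS+xx^\top)$ is admissible. We have $\|\bar c\|^2+\|x\|^2=(\|c\|^2+\|c'\|^2)/2$ and $M\preceq(I+M^2)/2$. The value of this pair is therefore at most
$$\tfrac12(F+F')-\tfrac12\ln\big(1+x^\top(SMS)^{-1}x\big).$$
By the triangle inequality, $(\bar c,\,S(I+M)^2S/4)$ is also admissible. Its value is at most
$$\tfrac12(F+F')-\tfrac12\sum_\mu\ln\frac{(1+\mu)^2}{4\mu},$$
where every summand is nonnegative. Both values are at least $F_J$, which proves (7).

**The number of rounds.** Let $(c,\Sigma)$ be the current pair and $i$ the constraint added. Suppose that $(c',\Sigma')$ is admissible for $J\cup\{i\}$ and $F'\le F_J+10^{-3}$. Then $\varrho\le0.002$, and (7) gives $0.9I\preceq M\preceq1.1I$ and $\|S^{-1}(c'-c)\|\le0.1$. Consequently,
$$s_i(c)\ge s_i(c')-0.1\|Sa_i\|\ge0.8\|Sa_i\|,$$
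which contradicts the choice of $i$.

Each round thus raises $F_J$ by at least $10^{-3}$. Every retained pair has $|J|\le1000k$ and $\|c\|^2\le2F\le2k$.

A round needs two products, one to read $a_i$ and one to apply $A$ to the new orthonormal basis vector of $\mathcal V$. Since $a_i^\top\Sigma a_i=\|a_i\|^2+a_i^\top P(\Sigma-I)Pa_i$, Step 2 then takes $O(mk^2)$ operations.

**Proof of (2).** For $z\in K$ put
$$y=Pz-c,\qquad R^2=k+\|Pz\|^2,\qquad t=1/(4000\sqrt k\,R).$$
Then $\|y\|\le\sqrt3R$ and $t\le1/(4000k)$. Let $c'=c+ty$, and let $\Sigma'$ equal $(1-t)^2\Sigma$ on $\mathcal V$ and $I$ on $\mathcal V^\perp$. For $i\in J$ we have $s_i(c')=(1-t)s_i(c)+ts_i(z)$, so this pair is admissible. Moreover,
$$\varrho\le0.002+t\|c\|\,\|y\|+\tfrac12t^2\|y\|^2+2rt\le\ln2 .$$
Here $M\preceq I$, so (7) gives $y^\top\Sigma^{-1}y\le4/t^2=\Theta^2kR^2$. $\Box$

### A.3 Proof of Theorem 3.2

On $K$ we have $w\ge1/2$ and, by (2), $q\ge0$. Hence $\bar f$ and $2\phi w$ are envelopes.

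Suppose that $k\ge k_0$. For $t\ge1$, Jensen's inequality and $\dim\mathcal V\le1000k$ give
$$\mathbb E\big[e^{q(Z)}\mid Z\in K_t\big]\le e^{1/\Theta}\Big(\mathbb E\big[e^{\|PZ\|^2/4}\mid Z\in K_t\big]\Big)^{4/(\Theta k)}\le e^{1/\Theta}\big(2^{500k}/\ell\big)^{4/(\Theta k)}\le1.2 .$$
The same calculation without conditioning shows that $\int\phi e^q\le1.2$ for every $k$.

Let $E$ be a standard exponential variable and $T=1+(\ln m+E)/\beta$. Since $K_t=\{z:\max_i(-s_i(z)/s_i(c))\le t-1\}$, we have $w(z)\le\mathbb P(z\in K_T)$. In Theorem 3.1, $D\le400k\Lambda$, so that $D/\beta\le1/(4\Lambda)\le0.361$. Therefore
$$\int\phi w\le\mathbb E\gamma(K_T)\le\frac{e^{1/4}\ell}{1-0.361}\le2.01\,\ell,\qquad\int\bar f\le2.4\,\mathbb E\gamma(K_T)\le5\ell .$$

Finally, for every $k$, the function $\phi e^q$ is proportional to a normal density with precision matrix
$$Q=I-\frac{2P}{\Theta k}+\frac{2P\Sigma^{-1}P}{\Theta^3k^2}\succeq\frac{2\Sigma^{-1}}{\Theta^3k^2}.$$
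The stopping rule of Algorithm 3.1 gives $\|b_i\|^2=\beta^2a_i^\top Q^{-1}a_i/s_i(c)^2\le2\Theta^3\beta^2k^2$. $\Box$

### A.4 Two Lemmas on the Hamiltonian Flow

Theorem 4.3 needs a wider class of potentials than (3). For $j\ge1$, and $\alpha\in\mathbb R^m$ an affine function of $Z\sim\gamma$, put
$$\psi_j(x)=j\ln\Big(1+\sum_ie^{x_i/j}\Big),\qquad\chi_j(x)=-\ln\mathbb Ee^{-\psi_j(x+\alpha)},\qquad U_j(y)=\chi_j(By).\tag{8}$$
The rows of $B$ have length at most $G$, where $G\ge1$. Taking $j=1$ and $\alpha$ constant recovers (3).

**Lemma A.1 (Regularity).** For real $y$ we have $\|\nabla U_j\|\le G$ and $0\preceq\nabla^2U_j\preceq G^2I$. The gradient extends holomorphically to the set $\|\operatorname{Im}By\|_\infty<\kappa$, where $\kappa=\sqrt j/4$, and has norm at most $2G$ there.

*Proof.* The function $\chi_j$ is convex by Prékopa's theorem. Fix real $x$ and $b$. Let $\bar{\mathbb E}$ denote expectation with weight proportional to $e^{-\psi_j(x+\alpha)}$, and put $\sigma=\nabla\psi_j(x+\alpha)$. Then $\|\sigma\|_1\le1$, $\nabla\chi_j=\bar{\mathbb E}\sigma$, and
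$$0\le b^\top\nabla^2\chi_j\,b=\bar{\mathbb E}\,b^\top\nabla^2\psi_j\,b-\overline{\operatorname{Var}}(\sigma^\top b)\le\|b\|_\infty^2/j-\overline{\operatorname{Var}}(\sigma^\top b).$$
This proves the real bounds. If $\|b\|_\infty<\kappa$, it also gives $\overline{\operatorname{Var}}(\sigma^\top b)\le1/16$, and hence $|\bar{\mathbb E}e^{-\mathrm i\sigma^\top b}|\ge31/32$.

At points with imaginary part bounded by $\kappa$, every exponential in $\psi_j$ has argument in $[-1/4,1/4]$. Thus $\|\nabla\psi_j\|_1\le1/\cos(1/4)<1.04$ and $|b^\top\nabla^2\psi_j\,b|\le2.2/16$ there. By Taylor's formula,
$$\psi_j(x+\alpha+\mathrm ib)-\psi_j(x+\alpha)=\mathrm i\sigma^\top b+r,\qquad|r|\le0.07 .$$
It follows that $|\bar{\mathbb E}e^{-\mathrm i\sigma^\top b-r}|\ge0.89$. So the expectation in (8) does not vanish, and $\|\nabla\chi_j(x+\mathrm ib)\|_1\le1.04e^{0.07}/0.89\le2$. $\Box$

Part (b) of the next lemma is a known contraction property (Chen and Vempala, 2019). High-order integration of Hamiltonian samplers, as in part (c), appears in Lee et al. (2018).

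**Lemma A.2 (The Flow).** Let $U=U_j$ in (4), and $\tau=1/(2G)$.

(a) $\|\Psi(y,v)-y\cos\tau-v\sin\tau\|\le G(1-\cos\tau)$.

(b) $\|\Psi(y,v)-\Psi(y',v)\|\le e^{-\tau^2/5}\|y-y'\|$.

(c) Let $\eta\le1/2$ and $\Omega=1+(\tau\|By\|_\infty+\|Bv\|_\infty)/(\kappa G)$. Position and velocity at any time $t\le\tau$ can be computed to within $\eta$ using $O(\Omega\ln(\Omega/\eta))$ multiplications by $B$ or $B^\top$. For the potential (3), each multiplication is accompanied by $O(N\ln(\Omega/\eta))$ operations.

*Proof.* (a) The solution is $y(t)=y\cos t+v\sin t+x(t)$, where
$$x(t)=-\int_0^t\sin(t-s)\nabla U(y(s))\,ds .$$
Now use $\|\nabla U\|\le G$.

(b) The difference $\Delta$ of the two solutions satisfies $\ddot\Delta=-H(t)\Delta$ and $\dot\Delta(0)=0$. Here $I\preceq H\preceq LI$ with $L=1+G^2$, so that $L\tau^2\le1/2$. Put $Q_t=\int_0^t(t-s)\Delta^\top H\Delta\,ds$. Since $\|\dot\Delta(s)\|^2\le Ls\int_0^s\Delta^\top H\Delta$ and $s(t-s)\le t^2/4$,
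$$\|\Delta(t)\|^2-\|\Delta(0)\|^2=2\int_0^t(t-s)\|\dot\Delta\|^2ds-2Q_t\le-\tfrac74Q_t,\qquad t\le\tau .$$
In particular $\|\Delta(t)\|\le\|\Delta(0)\|$. The equation then gives $\|\Delta(t)-\Delta(0)\|\le\|\Delta(0)\|/4$. Hence $Q_\tau\ge\frac9{32}\tau^2\|\Delta(0)\|^2$, and (b) follows.

(c) We integrate
$$\ddot x=-x-\nabla U(y\cos t+v\sin t+x),\qquad x(0)=\dot x(0)=0 .$$
On $[0,\tau]$ the solution has $G\|x\|\le1/8$ and $\|\dot x\|\le1/2$.

Put $\varrho=1/(32G\Omega)$. Take real data at a time $t_0\in[0,\tau]$ with $G\|x_0\|\le1$ and $\|\dot x_0\|\le1$. Consider the complex region
$$|t-t_0|\le\varrho,\qquad\|x-x_0\|\le2\varrho,\qquad\|\dot x-\dot x_0\|\le1 .$$
There $|\operatorname{Im}\cos t|\le2\tau\varrho$ and $|\operatorname{Im}\sin t|\le2\varrho$, so
$$\|\operatorname{Im}B(y\cos t+v\sin t+x)\|_\infty\le2\varrho\kappa G\Omega+2\varrho G<\kappa .$$
By Lemma A.1, the right side of the equation has norm at most $4G$ in this region. Picard iteration therefore stays in the region, and the solution is holomorphic for $|t-t_0|<\varrho$.

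By Cauchy's estimates, Taylor polynomials of degree $p$ over a step of length at most $\varrho/2$ have error at most $2^{1-p}$ in the norm $G\|x\|+\|\dot x\|$. The real vector field is $2G$-Lipschitz in this norm. After at most $\lceil32\Omega\rceil$ steps, the total error is thus at most $e\lceil32\Omega\rceil2^{1-p}$. This is below $\eta$ for $p=O(\ln(\Omega/\eta))$, which also keeps the computed data in the assumed range.

Each new Taylor coefficient needs one multiplication by $B$ and one by $B^\top$. For (3), the remaining work consists of the power series recurrences for exponentials and quotients. $\Box$

### A.5 Proofs of Lemma 3.2 and Theorem 4.1

**The limit (5).** The map $(g_{j-1},\zeta_j)\mapsto(g_j,\xi_j)$ is orthogonal. By induction, $\xi_1,\dots,\xi_n,g_n$ are iid standard normal. Also $g_{j-1}=g_j\cos\tau+\xi_j\sin\tau$. By Lemma A.2(a), $\Psi_j$ maps the ball of radius $G$ about $g_j$ into the ball of radius $G$ about $g_{j-1}$. With part (b), this shows that the limit exists and that
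$$\|Y-\Psi_1\circ\cdots\circ\Psi_n(g_n)\|\le Ge^{-n\tau^2/5},\qquad\|Y-g_0\|\le G.\tag{9}$$

The flow preserves $\nu\otimes\gamma$. For an independent $Y'\sim\nu$, the vector $\Psi_1\circ\cdots\circ\Psi_n(Y')$ therefore has law $\nu$. By (b) it converges to $Y$ in probability, so $Y\sim\nu$. This argument applies to every potential (8).

**Approximation.** To compute $Y$ to within $\eta\le1/2$, take $n=O(G^2\ln(G/\eta))$ and evaluate each map to within $\eta/(2n)$. The maps are contractions, so these errors add. Each computed input to $\Psi_j$ lies within $2G$ of $g_j$. Its value of $\Omega$ is thus $O(1+(\|Bg_j\|_\infty+\|B\xi_j\|_\infty)/G)$, which has second moment $O(\Lambda)$. The expected number of multiplications is $G^2$ times a fixed power of $\ln(NG/\eta)$.

Stage $i$ of Step 2 fails only if some coordinate of $Y$ lies within $2^{1-i}h/d$ of the grid. Conditional on all the normal vectors, this has probability at most $2^{2-i}$. The expected costs of the stages therefore sum to the stated bound.

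**The last step.** Given the grid and the cube, $Y$ has law $\nu$ restricted to the cube. Replacing it by a fresh draw from that law preserves $\nu$.

Let $y_0$ be the center of the cube and $\omega=(G+\|y_0\|+1)/(G\sqrt d)$. On the cube, $|\ln\nu(y)-\ln\nu(y_0)|\le\omega$. We may accept a uniform point $y$ with probability $e^{-\omega}\nu(y)/\nu(y_0)\ge e^{-2\omega}$. By (9), $\omega\le4+\|g_0\|/\sqrt d$, so $\mathbb Ee^{2\omega}=O(1)$. This proves Lemma 3.2.

**Theorem 4.1.** The trials are independent, and each has law $f$ conditional on acceptance. So the output has law $f$.

Since $G=\tilde O(k^2)$, round $j$ costs on average $\tilde O(k^4)$ products and $\tilde O(Nk^5)+k^{O(1)}$ operations, where $k=2^j$. Once $k\ge k_0$, the round fails with probability at most $(4/5)^{j+1}$. The probability of $i$ such failures in a row is at most $(4/5)^{i^2/2}$, while the cost grows only exponentially in $i$. Summing over rounds proves the theorem. $\Box$

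### A.6 Proof of Theorem 4.2

We use a telescoping product, as in Dyer et al. (1991).

**A fixed value of $k$.** Suppose that Algorithm 3.1 does not fail. In the notation of (3), put
$$S(y)=\ln\sum_ie^{b_i^\top y+\alpha_i},\qquad M(t)=\mathbb E\big(1+e^{S(Z)-t}\big)^{-1}.$$
Let $t_0=0$ and $t_{i+1}=t_i+\max(1,t_i/k)$. Stop at the first $t_n\ge2k+2G\sqrt k$, so that $n=\tilde O(k)$. With $a=\ell/\int\bar f$,
$$\ell=2\Big(\int\phi e^q\Big)\,a\,M(t_n)\prod_{i<n}\frac{M(t_i)}{M(t_{i+1})}.$$

The integral is Gaussian and explicit. Each of the other $n+2$ factors is the mean of a $[0,1]$-valued variable:

* for $a$, the indicator of acceptance in one trial;
* for $M(t_n)$, the variable $(1+e^{S(Z)-t_n})^{-1}$;
* for a ratio, $(1+e^{S-t_{i+1}})/(1+e^{S-t_i})$ under the density proportional to $\phi/(1+e^{S-t_{i+1}})$.

The last density has the form (3), so Lemma 3.2 applies to it. Replace each factor by an independent average of $\lceil8(n+2)/\varepsilon^2\rceil$ draws. The result $\hat\ell(k,\varepsilon)$ is unbiased, is at most $3$, and costs $\tilde O(k^6/\varepsilon^2)$ products. If Algorithm 3.1 fails, set $\hat\ell(k,\varepsilon)=0$.

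Now suppose that $k\ge k_0$. Then $a\ge1/5$ and $M(0)\ge\ell/2.4\ge e^{-k}$. The function $\ln M$ is concave by Prékopa's theorem, nonpositive, and $1$-Lipschitz. Its derivative at $t>0$ is thus at most $\min(1,k/t)$, and every ratio is at least $1/e$.

Furthermore, $\mathbb P(S(Z)\le2k)\ge M(0)-e^{-2k}\ge e^{-2k}$. Since $S$ is $G$-Lipschitz, Gaussian concentration bounds its median by $2k+2G\sqrt k$. Hence $M(t_n)\ge1/4$.

Each of the $n+2$ variables thus has relative variance at most $4$. The relative variance of $\hat\ell(k,\varepsilon)$ is at most $e^{\varepsilon^2/2}-1\le\varepsilon^2$.

**Choice of $k$.** Run through the values $k=2^j\ge4\ln(6/\varepsilon)$. Stop when two independent copies of $\hat\ell(k,1/(4j))$ both exceed $e^{-k/4}$, and return a fresh $\hat\ell(k,\varepsilon/2)$. The result is unbiased.

For $k<k_0$, Markov's inequality bounds the probability of stopping by $\ell^2e^{k/2}$. The second moment of the output is then at most $3\ell$. This value of $k$ contributes at most $3\ell e^{k/2}\le9e^{-k/2}$ to the relative variance. These contributions sum to at most $\varepsilon^2/2$, and the values $k\ge k_0$ contribute at most $\varepsilon^2/4$.

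For $k\ge4k_0$, Chebyshev's inequality bounds the probability of continuing by $1/(2j^2)$. The expected cost is therefore as stated. $\Box$

### A.7 Proof of Theorem 4.3: the Upper Bound

**Step 1: reduction.** Run Algorithm 3.1. By Theorem 3.2, it suffices to make $O(\ln(1/\varepsilon))$ sufficiently accurate draws from the density proportional to $\phi w$.

We integrate out the component in $\mathcal V$. Put $e^{-U_1(y)}=\mathbb E\,w(PZ+(I-P)y)$. This has the form (8), with
$$b_i=\beta(I-P)a_i/s_i(c),\qquad\|b_i\|\le G=2\beta=\tilde O(k).$$
The bound holds because $\Sigma$ is the identity on $\mathcal V^\perp$. Since $A$ is known on $\mathcal V$, the functions $\chi_j$ need no further products.

Let $\nu_j\propto\phi e^{-U_j}$. If $Y\sim\nu_1$, then $(I-P)Y$ has the required marginal law on $\mathcal V^\perp$. One more product determines the conditional law of the component in $\mathcal V$.

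We reach $\nu_1$ in $O(\ln G)$ stages. The first passes from $\gamma$ to $\nu_j$, where $j$ is the least power of two above $2G^2$. Each later stage passes from $\nu_{2j}$ to $\nu_j$. In every stage, the initial law $\mu$ satisfies
$$\int(d\mu/d\nu_j)^2\,d\nu_j\le e^{j\Lambda}.\tag{10}$$
In the first stage, the left side is $\mathbb Ee^{U_j(Z)}\,\mathbb Ee^{-U_j(Z)}\le e^{G^2}$. In the others, (10) follows from $0\le\psi_{2j}-\psi_j\le j\ln(m+1)$.

Errors in total variation add over stages and draws. It therefore suffices to carry out one stage with error $O(\delta)$, using a number of products that is $G$ times a fixed power of $\ln(NG/\delta)$. Fix the stage, and write $\nu=\nu_j$ and $W(y)=\|y\|^2/2+U_j(y)$.

**Step 2: an entropy inequality.** The functional $\Gamma$ below, and its use for accelerated entropy decay, are due to Lu (2026). See Monmarché and Wang (2026) and Mitra et al. (2026) for Hamiltonian samplers. We include a proof of the form we need.

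Consider a law of position and velocity $(Y,V)$ whose density is continuous and lies between two positive multiples of normal densities. This class is preserved by the flow (4) and by the velocity updates of Step 3.

Let $H$ be the divergence of this law from $\nu\otimes\gamma$. Let $H_1$ be the divergence of the law of $Y$ from $\nu$, and put $H_2=H-H_1$. Let $\bar v(Y)$ and $C(Y)$ be the conditional mean and covariance of $V$. Then
$$H_2\ge\mathbb EF(\bar v,C)\ge\tfrac12\mathbb E\|\bar v\|^2.$$
Let $T$ be the optimal quadratic transport map from the law of $Y$ to $\nu$, and put
$$\Gamma=\mathbb E\,V^\top(Y-T(Y)).$$
Since $\nabla^2W\succeq I$, Talagrand's inequality gives $\mathbb E\|Y-T(Y)\|^2\le2H_1$ (Otto and Villani, 2000). Hence $|\Gamma|\le2\sqrt{H_1H_2}\le H$.

Along the flow $H$ is constant. We claim that
$$\Gamma(t)-\Gamma(0)\le\int_0^t\big(2H_2(s)-H_1(s)\big)\,ds,\qquad t\le\tau.\tag{11}$$

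For $\theta\ge0$, let $\mathcal T_\theta(t)$ be the infimum of
$$\tfrac12\mathbb E\|Y_t-X\|^2+\theta\,\mathcal I$$
over couplings of the trajectory with $X\sim\nu$, where $\mathcal I$ is their mutual information. For a fixed coupling, the second derivative in $t$ is
$$\mathbb E\|V_t\|^2-\mathbb E\nabla W(Y_t)^\top(Y_t-X).$$
On $[0,\tau]$ this is bounded uniformly over couplings. Thus $\mathcal T_\theta$ is semiconcave, uniformly in $\theta$.

Fix $t$ and $\theta>0$. In the optimal coupling, $X$ and $V$ are conditionally independent given $Y$. The conditional density of $X$ given $Y=y$ is proportional to $e^{x^\top y/\theta}$ times a function of $x$ (Nutz, 2021). Hence $m_\theta(y)=\mathbb E[X\mid Y=y]$ has derivative $\nabla m_\theta=\operatorname{Cov}(X\mid Y=y)/\theta$.

Let $\zeta=a(Y,V)^\top b(Y,X)$, where $a$ and $b$ are bounded and have conditional mean zero given $Y$. For small $h$, reweighting the coupling by $1\pm h\zeta$ preserves both marginals. Use these two couplings at the times $t\pm h$ and add the resulting bounds. The first-order terms cancel, so wherever $\mathcal T_\theta$ is twice differentiable,
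$$\mathcal T_\theta''\le\mathbb E\|V\|^2-\mathbb E\nabla W(Y)^\top(Y-X)+2\mathbb E\big[\zeta V^\top(Y-X)\big]+\theta\,\mathbb E\zeta^2 .$$
Letting $a\to V-\bar v$ and $b\to(X-m_\theta)/\theta$ in $L^4$ gives
$$\mathcal T_\theta''\le\mathbb E\|V\|^2-\mathbb E\nabla W(Y)^\top(Y-m_\theta(Y))-\mathbb E\operatorname{tr}(C\,\nabla m_\theta).\tag{12}$$

For marginals with finite entropy and second moments, the entropic costs and couplings converge to the unregularized ones as $\theta\downarrow0$ (Carlier et al., 2017). The marginals are fixed and the limit coupling is carried by the graph of $T$, so $m_\theta(Y)\to T(Y)$ in $L^2$.

The positive semidefinite measures $\nabla m_\theta\,dy$ then converge vaguely to the distributional derivative of $T$. Write $\nabla T$ for the density of its absolutely continuous part. The matrix $C$ and the density $p$ of $Y$ are continuous, so
$$\liminf_{\theta\downarrow0}\mathbb E\operatorname{tr}(C\,\nabla m_\theta)\ge\mathbb E\operatorname{tr}(C\,\nabla T).$$

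The Jacobian equation $p=\nu(T)\det\nabla T$ holds almost everywhere (McCann, 1997). With the convexity of $W$, it gives
$$H_1=\mathbb E\big[W(Y)-W(T(Y))+\ln\det\nabla T\big]\le\mathbb E\big[\nabla W(Y)^\top(Y-T(Y))+\ln\det\nabla T\big].$$
Also $\operatorname{tr}(C\nabla T)-\ln\det\nabla T\ge d+\ln\det C$. The upper limit of the right side of (12) is therefore at most
$$2\mathbb EF(\bar v,C)-H_1\le2H_2-H_1 .$$
Uniform semiconcavity and Fatou's lemma give $\mathcal T_0''\le2H_2-H_1$ in the sense of distributions. Finally, $\Gamma$ is a supergradient of $\mathcal T_0$, so $\Gamma(t)-\Gamma(0)\le\mathcal T_0'(t-)-\mathcal T_0'(0+)$. This proves (11).

**Step 3: an ideal chain.** Start from $\mu\otimes\gamma$. In each step, run the flow for an independent time uniform on $(0,\tau)$. Then replace $V$ by
$$(1-\tau)V+\sqrt{2\tau-\tau^2}\,\xi,\qquad\xi\sim\gamma,$$
as in Horowitz (1991). We evaluate $H$ and $\Gamma$ for the law of the state conditional on the flow times.

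Consider one step, and let $\bar H_2=\tau^{-1}\int_0^\tau H_2(s)\,ds$. By (11), the flow raises $\Gamma$ on average by at most $3\tau\bar H_2-\tau H/2$. By the Gaussian logarithmic Sobolev inequality, the velocity update lowers $H$ by at least $\tau H_2$. It changes $\Gamma$ by $-\tau\Gamma\le\tau(4H_2+H/4)$.

The mean change in $\mathcal H=H+\Gamma/7$ is thus at most
$$-\tau\bar H_2+\tfrac\tau7\big(7\bar H_2-H/4\big)=-\tau H/28\le-\tau\mathcal H/32 .$$
Initially $\mathcal H=H\le j\Lambda$ by (10), and always $\mathcal H\ge6H/7$. By Pinsker's inequality, after $n=O(G\ln(G/\delta))$ steps the position is within $\delta$ of $\nu$ in total variation.

We also need to bound $\Omega$ in Lemma A.2(c). Under $\nu\otimes\gamma$, the second bound in (9) gives
$$\mathbb P\big(\Omega>1+(2R+1)/\kappa\big)\le4me^{-R^2/2},\qquad R>0.$$
The chain preserves $\nu\otimes\gamma$, so the second moment bound (10) persists at every step. Apply the Cauchy–Schwarz inequality with $R^2=2j\Lambda+2\ln(4mn^2/\delta^2)$, and recall that $\kappa=\sqrt j/4$. With probability at least $1-\delta$, all $n$ steps have
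$$\Omega=O\big(\sqrt{\ln(mn/\delta)}\big).\tag{13}$$

**Step 4: the computed chain.** Let $(\hat y,\hat v)$ be the same chain with every flow computed to within $\eta$. We compare it with a chain $(y,v)$ that has the same initial state and flow times, uses exact flows, and takes as its updated velocity
$$v=\hat v-(y-\hat y)/\tau .$$

Two exact trajectories with initial differences $(\Delta_0,-\Delta_0/\tau)$ satisfy
$$\|\Delta(t)\|\le(1-t/\tau)\|\Delta_0\|+\frac{t^2}{4\tau^2}\sup_{s\le\tau}\|\Delta(s)\|,\qquad t\le\tau .$$
Hence $\|\Delta(t)\|\le\|\Delta_0\|$ and $\|\dot\Delta(t)\|\le2\|\Delta_0\|/\tau$. The positions of the two chains therefore differ by at most $n\eta$ throughout, and the velocities by at most $3n\eta/\tau$.

It follows that $(y,v)$ is the ideal chain driven by noises $\xi+\vartheta$. Each shift $\vartheta$ is determined by the past and has norm at most $4n\eta\tau^{-3/2}$. By the chain rule for divergence and Pinsker's inequality, the law of its whole path is within $2(n/\tau)^{3/2}\eta$ of the ideal one.

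We output $\hat y+\sigma\xi'$, with a fresh $\xi'\sim\gamma$ and $\sigma=\delta/(G\sqrt d)$. Its law is within $n\eta/\sigma$ of that of $y+\sigma\xi'$. Adding $\sigma\xi'$ changes $\nu$ in total variation by at most
$$\tfrac\sigma2\big(\mathbb E_\nu\|\nabla W\|^2\big)^{1/2}=\tfrac\sigma2\big(\mathbb E_\nu\operatorname{tr}\nabla^2W\big)^{1/2}\le\delta .$$

If $\eta$ is a sufficiently high fixed power of $\delta/(NG)$, the total error is $O(\delta)$. The computed chain then also satisfies (13), except with probability $2\delta$. In the exceptional case we stop and return an arbitrary point. Lemma A.2(c) now gives the required number of products. $\Box$

### A.8 Proof of Theorem 4.3: the Lower Bound

Let $n\ge3$ be odd, let $O$ be a Haar distributed orthogonal $n\times n$ matrix, and put $\eta=n^{-3/2}/500$. Consider
$$K=\{(x,y)\in\mathbb R^{2n}:\|Ox-y\|_\infty\le\eta,\ \|x-y\|_\infty\le\eta\}.$$
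All $4n$ rows have length $\sqrt2$, so the row lengths and bounds reveal nothing about $O$. The set contains the centered ball of radius $\eta/\sqrt2$, so $k_0\le C_0n\ln n$ for a universal constant $C_0$.

**What the products reveal.** Each product amounts to one multiplication by $O$ or $O^\top$. We use the usual conditioning argument for such queries (see Braverman et al., 2020).

After $j$ adaptive products, $O$ is known on a subspace of dimension at most $j$. By induction and Haar invariance, its restriction to the orthogonal complement is conditionally a uniform isometry onto the complement of the known image. For $j<n$, the sign $\det O$ is therefore uniform and independent of everything observed.

**What a draw reveals.** If $\det O=1$, then $Ov=v$ for some $v\ne0$, because $n$ is odd. The set $K$ is invariant under translation along $(v,v)$. The component of $X\sim f$ in this direction is thus standard normal, and $\mathbb P(\|X\|\le0.1)\le0.08$.

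Given $\det O=-1$, the eigenvalues are $-1$ and $(n-1)/2$ pairs $e^{\pm\mathrm i\theta}$. By the Weyl integration formula (Meckes, 2019, Chapter 3), the angles have intensity
$$\frac2\pi\sum_{j=0}^{(n-3)/2}\cos^2\frac{(2j+1)\theta}2\le\frac n\pi,\qquad0\le\theta\le\pi .$$
Since $|e^{\mathrm i\theta}-1|\ge2\theta/\pi$, the least singular value of $O-I$ is at least $1/(10n)$ with probability at least $0.95$. Every point of $K$ has $\|(O-I)x\|\le2\eta\sqrt n$. On this event, its norm is therefore at most $41\eta n^{3/2}<0.1$.

**Conclusion.** Suppose that an algorithm has error at most $1/10$ and uses on average at most $n/10$ products on each of these instances. Run it, and guess $\det O=1$ exactly when its output has norm above $0.1$. If it requests an $n$-th product, stop it and guess arbitrarily. By Markov's inequality, this happens with probability at most $1/10$.

The guess is wrong with probability at most $0.1+0.1+0.08<1/2$. This is impossible, because the guess is independent of $\det O$. Taking $n$ of order $k/\ln k$ completes the proof. $\Box$
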